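# A Theoretical Analysis of Local Peaks in Density Peaks Clustering and the Critical Neighborhood Size in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Density peaks clustering links each point to the closest point of higher k-nearest-neighbor density. We call a point a local peak if none of its k nearest neighbors is denser. The complexity analysis of Component-wise Peak-Finding relies on an empirical law, fitted to Gaussian data, that local peaks are logarithmically few. We ask how large k must be before a single Gaussian cluster shows a single peak, and we answer the question for every growth rate of the dimension p. There is an explicit critical size, sharp on the logarithmic scale. Above it there is exactly one peak, and below it the number of peaks exceeds every power of log n. The critical size is not monotone in the dimension. It falls from $n^{4/5}$ at $p=1$ to $2^{(1+o(1))\sqrt{2\log_2 n}}$ at $p\sim\sqrt{8\log_2 n}$, and then rises to $n^{2/3}$. Hence there is no dimension in which a polylogarithmic k suffices. When k is a power of n, we also find the exact growth exponent of the number of peaks.

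**Index Terms**—Density-Based Clustering, Density Peaks, Nearest-Neighbor Graph, Spurious Modes, High-Dimensional Data

## 1 Introduction

Mode-seeking clustering methods send each observation uphill in an estimated density and group the observations that arrive at the same place. In the density peaks clustering (DPC) method [1], one uphill move goes to the closest sample point of higher estimated density. The Component-wise Peak-Finding (CPF) algorithm of Tobin and Zhang [2] makes these moves with the k-nearest-neighbor (k-NN) density estimate, inside the components of the mutual k-NN graph.

In CPF, the lists of k neighbors both define the density estimate and supply most of the uphill moves. The exceptions are the points whose list contains nothing denser, which we call local peaks. Each of them looks like a cluster center at the scale of its neighborhood, and each triggers a search beyond its list. From simulations of Gaussian mixtures, [2, Sec. 5.2] infers that a component with $|\boldsymbol S|$ points has $O(\log|\boldsymbol S|)$ of them, and uses this law to bound the run time.

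This suggests a basic question. If the data form one spherical Gaussian cluster, how many local peaks are there, and for which k is there only one? We answer it with no restriction on the dimension. Two mechanisms create false peaks. The first is noise in the density estimate, which weakens as the dimension grows. The second is that the most central sample points fail to be neighbors of one another, which strengthens as the dimension grows. The two balance when p is of order $\sqrt{\log n}$.

Section 2 reviews earlier work and Section 3 defines local peaks. Section 4 states the two main theorems, Section 5 draws their consequences for CPF, and Section 6 concludes. All proofs are in the supplementary material that follows the references.

## 2 Related Work

Local peaks are the roots of graph-based hill climbing, which goes back to [3]. In fixed dimension, the decision graph of DPC is analyzed in [4], and rates for k-NN mode estimation are obtained in [5], where false modes are removed by pruning. We know of no earlier theorem giving the number of local peaks of the k-NN estimate.

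The closest statistical results concern kernel estimates. The critical bandwidth for unimodality was introduced in [6]. The expected number of modes is studied in [7], [8] on the line, in [9] in fixed higher dimension, and in [10] for Gaussian data on the whole line. At $p=1$, the exponents in our Theorem 2(i) agree with those of [8] when $k/n$ is read as a bandwidth. That part should be regarded as a k-NN, high-probability counterpart of these results. They do not let the dimension grow.

The closest geometric results concern greedy search on neighbor graphs of uniform points on a sphere [11], [12], [13]. In [12], degrees slightly above $2^{p/2}$ are shown to suffice when $\log\log n\ll p\ll\log n$. The constant $\frac12\log2$ below arises from the same intersection of two balls. In that setting the function being climbed is the known distance to a query. Here it is estimated from the graph itself, and the data are not uniform. The tendency of central points to dominate neighbor lists in high dimension, which also shapes our answer, is described in [14].

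## 3 Local Peaks

### 3.1 The Setting

The dataset $\boldsymbol X$ consists of n independent $N(0,I_p)$ points, and $L=\log n$. Both $p\ge1$ and $k\ge1$ may depend on n. Throughout, $k\le n^{1-\eta}$ for a fixed, arbitrarily small $\eta>0$. An event holds with high probability (w.h.p.) if its probability tends to one.

**Definition 1.** *The neighbors of $x\in\boldsymbol X$ are the k other sample points closest to it, and $r_k(x)$ is the distance to the farthest of them. The density estimate is $\hat f_k(x)=k/(nV_p\,r_k(x)^p)$, where $V_p$ is the volume of the unit ball.*

**Definition 2.** *A point $x\in\boldsymbol X$ is a (local) peak if every neighbor y of x has $\hat f_k(y)\le\hat f_k(x)$, that is, $r_k(y)\ge r_k(x)$. The number of peaks is N.*

### 3.2 Elementary Properties

A maximizer of $\hat f_k$ is a peak, so $N\ge1$. The following bound uses the angle argument familiar from Stone's lemma [15].

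**Lemma 1.** *Almost surely, distinct peaks satisfy $\|x-y\|\ge\max\{r_k(x),r_k(y)\}$. Consequently $N\le\tau_p\,n/k$, where $\tau_p$ is the kissing number of $\mathbb R^p$.*

A neighbor y of a peak x has $\|x-y\|\le r_k(x)\le r_k(y)$. Thus a peak is joined to all its neighbors in the mutual k-NN graph. It remains a peak if the radii are recomputed inside its component, since its own radius is unchanged and the others cannot decrease. Lower bounds on N therefore apply to the total count over the components used by CPF.

## 4 Theoretical Analysis

### 4.1 The Critical Neighborhood Size

We use the rate functions of a squared norm and of a cosine,
$$I(u)=\tfrac12(u-1-\log u),\qquad H(\rho)=-\tfrac12\log(1-\rho^2).$$

**Definition 3.** *For $\alpha>0$, let $v\in(0,1)$ solve $I\big(v/(2-v^2)\big)=\alpha$, and put*
$$\psi(\alpha)=\frac12\log(2-v^2)-\frac{v(1-v)}{2-v^2}.$$
*The critical neighborhood size is $e^K$, where*
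$$K=\max\left\{\frac{4L}{p+4},\ p\,\psi\!\left(\frac Lp\right)\right\}.$$

Differentiating both relations in v gives $\psi'(\alpha)=2v/(2+v)$. Hence $\psi$ is increasing and strictly concave, with $\psi(\alpha)\sim2\alpha/3$ at zero and $\psi(\infty)=\frac12\log2$. The first term of K, which comes from noise, decreases in p. The second, which comes from geometry, increases in p towards $2L/3$.

**Theorem 1 (Critical Size).** *Fix $\epsilon\in(0,1)$, and let $p=p_n$ be arbitrary.*

*(a) If $\log k\ge(1+\epsilon)K$, then $N=1$ w.h.p.*

*(b) If $\log k\le(1-\epsilon)K$, then $N\ge\exp(L^{1/3})$ w.h.p.*

Changing k changes the density ranking, so we cannot appeal to monotonicity of N in k. Part (b) is proved for every k in its range, down to $k=1$.

When $p\asymp\sqrt L$, the two terms of K are asymptotic to $4L/p$ and $\frac p2\log2$. Equating them gives $\min_pK\sim\sqrt{2L\log2}$, and the following consequence.

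**Corollary 1 (Best Dimension).** *If $\log_2k\le(1-\epsilon)\sqrt{2\log_2n}$, then $N\ge\exp(L^{1/3})$ w.h.p., whatever the dimension. If $\log_2k\ge(1+\epsilon)\sqrt{2\log_2n}$ and $p\sim\sqrt{8\log_2n}$, then $N=1$ w.h.p.*

### 4.2 The Number of Peaks

The next function has a simple interpretation when $L/p\to\alpha$. The point with the $n^\theta$-th smallest norm needs a list of about $n^{\kappa_\alpha(\theta)}$ neighbors to see a point of smaller norm.

**Definition 4.** *For $\alpha>0$ and $\theta\in[0,1]$, define $u\in(0,1]$, $\rho\in[0,1)$ and $v>0$ by*
$$I(u)=\alpha(1-\theta),\qquad H(\rho)=\alpha\theta,\qquad uv^2+v=2u(1-\rho).$$
*If $u(1+\rho)<1$, put*
$$\kappa_\alpha(\theta)=1-\frac{I(v)+u(1-v)^2/2}{\alpha},$$
*and otherwise put $\kappa_\alpha(\theta)=0$. For $\alpha=0$, put $\kappa_0(\theta)=\frac13\big(\sqrt{2(1-\theta)}-\sqrt\theta\big)_+^2$.*

**Theorem 2 (Peak Count).** *Suppose $\log k/L\to\kappa\in(0,1)$. Then $\log N/L\to\theta$ in probability, where $\theta$ is as follows.*

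*(i) If p is fixed, $\theta=\max\big\{0,\ \min\{1-\kappa,\ 2-\kappa(p+4)/2\}\big\}$.*

*(ii) If $p\to\infty$ and $p=o(L)$, then $\theta=0$, and in fact $N=1$ w.h.p.*

*(iii) If $L/p\to\alpha\in[0,\infty)$, then $\theta$ is the unique solution of $\kappa_\alpha(\theta)=\kappa$ when $\kappa<\kappa_\alpha(0)$, and $\theta=0$ otherwise.*

For $p\gg L$ and $\kappa<2/3$, part (iii) takes the symmetric form
$$\arcsin\sqrt\theta+\arcsin\sqrt\kappa=\arcsin\sqrt{2/3}.$$

## 5 Consequences for CPF

### 5.1 Analysis of the Parameter Space

The default recommended in [2] is $k=\lfloor0.9\sqrt n\rfloor$. Table 1 applies the theorems to this choice. The constant $c_*\approx3.44$ solves $c_*\psi(1/c_*)=1/2$.

*Table 1: The number of peaks, w.h.p., for $k=\lfloor0.9\sqrt n\rfloor$.*

| Dimension | N |
|---|---|
| $p=1,2$ | $n^{1/2+o(1)}$ |
| $p=3$ | $n^{1/4+o(1)}$ |
| $p=4$ | $n^{o(1)}$ |
| $5\le p\le c\log n$, with $c<c_*$ | exactly 1 |
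| $p\sim c\log n$, with $c>c_*$ | $n^{\theta+o(1)}$, where $\kappa_{1/c}(\theta)=1/2$ |
| $p\gg\log n$ | $n^{1/2-\sqrt2/3+o(1)}$ |

### 5.2 Complexity Analysis

By Theorem 1, the number of peaks can be of exact order $\log n$ only in the window $\log k\sim K$. In fixed dimension with k a power of n, we also show that $n^{\theta-o(1)}$ peaks lie in a single component of the mutual k-NN graph. The logarithmic law for components therefore fails at the default k when $p\le3$.

The run time bound can survive this failure. Scanning the sample from every peak takes about $nN$ distance evaluations. For fixed p, Theorem 2 shows that this is at most $n^{1+o(1)}k$ exactly when $\kappa\ge\min\{1/2,\,4/(p+6)\}$. This range includes the default k.

### 5.3 Limitations

The theorems concern one spherical Gaussian and give leading terms on the logarithmic scale. They do not predict the counts in the finite mixture experiment of [2], and they do not decide whether $N=1$ inside the critical window. They count local peaks before the modal-set test of CPF, which may discard many of them.

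## 6 Conclusion and Future Work

We determined the neighborhood size at which a Gaussian sample shows a single k-NN peak, in every dimension, and the growth exponent of the number of peaks for polynomial k. Raising the dimension first helps and then hurts, and even the best dimension requires a superpolylogarithmic k. It would be interesting to know whether a floor like that of Corollary 1 holds for every covariance matrix, and to find the law of N inside the critical window.

# Supplementary Material

## A Preliminaries

It suffices to prove each limit along some subsequence of an arbitrary subsequence. We may therefore assume that ratios such as $L/p$, $p/\sqrt L$ and $\log k/p$ converge in $[0,\infty]$. The positive constants $c,C$ may depend on the subsequence and may change from line to line.

Let $Y\sim N(0,I_p)$ have density $\varphi$. For $\|x\|=a$, put $F(a,r)=\mathbb P(\|Y-x\|\le r)$, which decreases in a. Let $Q_p(\rho)$ be the probability that a uniform direction has cosine at least $\rho$ with a given direction. We use the standard cap estimates, for fixed $\rho\in(0,1)$:
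$$C^{-p}\le Q_p(\rho)\le e^{-p\rho^2/2},\qquad Q_p(\rho)=e^{-pH(\rho)+o(p)}\quad(p\to\infty).$$
We also use
$$\|x-y\|^2\ge2\|x\|\|y\|\,(1-\cos(x,y)).\tag{1}$$
The numbers $Z_1,Z_2$ of independent sample points in two disjoint sets are negatively associated [16]:
$$\mathbb P(Z_1\ge i,\ Z_2\ge j)\le\mathbb P(Z_1\ge i)\,\mathbb P(Z_2\ge j).\tag{2}$$

Define $\ell$ by $n\varphi(0)V_p\ell^p=1$. By Stirling's formula $\ell^2\asymp p\,n^{-2/p}$, and $\ell^2\sim(p/e)n^{-2/p}$ as $p\to\infty$. Bounding $\varphi$ on a ball gives
$$e^{-(a+r)^2/2}(r/\ell)^p\le nF(a,r)\le(r/\ell)^p.\tag{3}$$
If $p=o(L)$ and $a+r=O(\ell k^{1/p})$, the exponential factor is $e^{-o(p)}$, because $k\le n^{1-\eta}$.

*Proof of Lemma 1.* Almost surely all pairwise distances differ. Suppose that x and y are peaks with $r_k(x)\le r_k(y)$ and $\|x-y\|<r_k(y)$. Then x is a neighbor of y, so $r_k(x)=r_k(y)$. Since distances differ, this common value must be $\|x-y\|$, a contradiction.

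If z is a neighbor of two peaks x and y, then $xy$ is a longest side of the triangle $xyz$, so the angle at z is at least $60^\circ$. Each z is thus a neighbor of at most $\tau_p$ peaks, and $kN\le\tau_pn$. ∎

## B Upper Bounds for $p=o(L)$

In this section $p=o(L)$ and $\log k\ge c\sqrt L$.

**Lemma 2.** *If $a^2\le5L$ and $F(a,r)\le1/2$, then*
$$-\frac{\partial\log F(a,r)}{\partial(a^2)}\ge\frac cL,\qquad F(a,r)-F(a,r/2)\ge\frac cL\,F(a,r).$$

*Proof.* Let G be the distribution function of $V=\|Y-x\|^2$. Marginals of log-concave functions are log-concave [17], so F is log-concave in r. It is also increasing in r, so $G(w)=F(a,\sqrt w)$ is log-concave. Markov's inequality gives $G(24L)\ge3/4$. Hence $\log G$ has slope at least $c/L$ wherever $0<G\le1/2$.

The variable V is chi-squared with $p+2J$ degrees of freedom, where J is Poisson with mean $a^2/2$. Differentiating this mixture gives, for an independent $V'\sim\chi_2^2$,
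$$-2\frac{\partial G(w)}{\partial(a^2)}=\mathbb P(V\le w<V+V')\ge\mathbb P(V'>1)\,\big(G(w)-G(w-1)\big)\ge\frac cL\,G(w).$$
This is the first claim. The second follows from the slope bound when $r\ge1$. When $r\le1$, the formula
$$F(a,r)=e^{-a^2/2}r^p\int_{\|z\|\le1}\varphi(rz)\cosh(arz_1)\,dz$$
gives $F(a,r/2)\le2^{-p}e^{3/8}F(a,r)\le\frac34F(a,r)$. ∎

Define the increasing function $h(a)$ by $nF(a,h(a))=k/2$. Put $h_0=h(0)$ and $\Delta=L^2/\sqrt k$. By (3), $h_0\sim\ell(k/2)^{1/p}$.

**Lemma 3.** *W.h.p., all $x,y\in\boldsymbol X$ satisfy $\|x\|^2\le5L$, $r_k(x)>h(\|x\|)\ge h_0$, and*
$$\|y\|^2\le\|x\|^2-\Delta\ \Longrightarrow\ r_k(y)<r_k(x).$$

*Proof.* The norm bound is a chi-squared tail estimate. Given x, the variable $F(\|x\|,r_k(x))$ is the k-th smallest of $n-1$ uniform variables. By Chernoff's bound, w.h.p. it equals $(k/n)(1+O(\sqrt{L/k}))$ for every $x\in\boldsymbol X$. This proves the second claim. For the third, Lemma 2 gives
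$$F(\|y\|,r_k(x))\ge\min\big\{\tfrac12,\ e^{c\Delta/L}F(\|x\|,r_k(x))\big\}.$$
As $\Delta/L\gg\sqrt{L/k}$, the right side exceeds $F(\|y\|,r_k(y))$. ∎

**Lemma 4.** *Fix $\lambda\in[1,2)$ and $\rho\in(\lambda/2,1)$. Suppose that $a_1=a_1(n)$ satisfies*
$$a_1\min\{h_0,a_1\}\gg\Delta,\qquad \min\{k,\ nF(a_1,\lambda a_1)\}\,Q_p(\rho)\ge L^3.$$
*Then w.h.p. every peak has norm less than $a_1$.*

*Proof.* Condition on a sample point x of norm $a\in[a_1,\sqrt{5L}]$, and put $d=\min\{h(a),\lambda a\}$. Consider the set of y with
$$d/2\le\|y-x\|\le d,\qquad\cos(y-x,-x)\ge\rho.$$
Every such y has
$$\|y\|^2\le a^2-\|y-x\|(2\rho a-d)\le a^2-(\rho-\lambda/2)\,ad\le a^2-\Delta.$$
On the event of Lemma 3, a sample point in this set is a denser neighbor of x.

On each sphere around x, the density $\varphi$ increases with $\cos(y-x,-x)$. By Lemma 2, the set therefore has probability at least $cQ_p(\rho)F(a,d)/L$. The balls $B(x,\lambda\|x\|)$ increase as x moves outward along a ray, so $nF(a,d)\ge\min\{k/2,\,nF(a_1,\lambda a_1)\}$. Thus the set is empty of sample points with probability at most $e^{-cL^2}$. A union bound over x finishes the proof. ∎

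**Proposition 1.** *Theorem 1(a) holds when $p=o(L)$, and the upper bound in Theorem 2(i) holds.*

*Proof.* Suppose $\log k\ge(1+\epsilon)K$. Since $K\ge c\sqrt L$, the lemmas above apply, and
$$\frac{h_0^2}{\Delta}\ge\frac c{L^2}\exp\left\{\frac{p+4}{2p}\Big(\log k-\frac{4L}{p+4}\Big)\right\}\ge\frac{c\,e^{\epsilon K/2}}{L^2}\to\infty.$$
By Lemmas 1 and 3, distinct peaks are w.h.p. more than $h_0$ apart.

If $\log k/p\to\infty$, take $a_1=h_0/3$, $\lambda=1$ and $\rho=3/4$. By (3), $nF(a_1,a_1)\ge C^{-p}k$, so Lemma 4 applies. The ball $B(0,h_0/3)$ holds at most one peak.

Otherwise $\log k/p\to\beta<\infty$. Then $\beta>\frac12\log2$, $p\ge c\sqrt L$ and $h_0\sim e^\beta\ell$. Choose a small $\delta>0$ with $2e^{2\delta}(1+3\sqrt\delta)<e^{2\beta}$, and take $a_1=e^\delta\ell$ and $\lambda=\sqrt2$. By (3),
$$nF(a_1,\lambda a_1)=2^{p/2}e^{\delta p-o(p)}.$$
Since $H(1/\sqrt2)=\frac12\log2$, Lemma 4 applies with $\rho$ slightly above $1/\sqrt2$. The expected number of pairs in $B(0,a_1)$ with cosine below $-3\sqrt\delta$ is at most $e^{2\delta p-9\delta p/2}\to0$. Every other pair there has squared distance at most $2a_1^2(1+3\sqrt\delta)<h_0^2$. Again $N=1$ w.h.p.

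Finally, let p be fixed and $k=n^{\kappa+o(1)}$. Lemma 4 applies with $a_1=\max\{h_0,L\Delta/h_0\}$, $\lambda=1$ and $\rho=3/4$, because $nF(a_1,a_1)\ge nF(h_0,h_0)\ge ck$. The peaks are $h_0$-separated, so
$$N\le(3a_1/h_0)^p=n^{o(1)}\max\{1,\ n^2k^{-(p+4)/2}\}.$$
Combine this with $N\le\tau_pn/k$. ∎

## C Lower Bounds for $p=o(L)$

The first bound counts peaks created by noise.

**Proposition 2.** *Let $p=O(\sqrt L)$ and $T=\min\{n/k,\ n^2k^{-(p+4)/2}\}$. If $T\ge n^c$, then w.h.p. the unit ball contains at least $Tn^{-o(1)}$ peaks.*

*Proof.* We first work with a Poisson process of intensity $n\varphi$. Put
$$h=\ell k^{1/p},\qquad b=L^{-2}\min\{1,\,1/(h\sqrt k)\},\qquad\sigma=\tfrac14(9p)^{-p}.$$
Since $p\log L=o(L)$, we have $\sigma=n^{-o(1)}$ and $(b/h)^p=Tn^{o(1)}$. In particular $b/h\to\infty$.

Let $E(w,t)$ be the event that some point in $B(w,t/p)$ has $r_k\le t$. It depends only on the process in $B(w,t+t/p)$. Fix $\|w\|\le b$, let $t_1=4^{1/p}h$, and split the process into two independent halves. The first half has a point in $B(w,t_1/p)$ with probability at least $p^{-p}/2$. The second has at least k points within $t_1$ of that point with probability at least $1/2$. So $\mathbb P(E(w,t_1))\ge\sigma$, and by continuity we may choose $t\le t_1$ with $\mathbb P(E(w,t))=\sigma$.

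We claim that $\mathbb P(E(w',t))\le2\sigma$ whenever $\|w'-w\|\le4t$. Translate $B(w',t+t/p)$ onto $B(w,t+t/p)$. The intensity measure $\nu$ of the latter ball has mass at most $4ek$. The ratio f of the two intensities is $1+O(bh)=1+O(L^{-2}k^{-1/2})$. The likelihood ratio $\Lambda$ of the two Poisson processes therefore satisfies
$$\mathbb E\Lambda^L=\exp\int\big(f^L-1-L(f-1)\big)\,d\nu\le2.$$
Hölder's inequality gives $\mathbb P(E(w',t))\le2^{1/L}\sigma^{1-1/L}\le2\sigma$, as claimed.

The ball $B(w,4t)$ is covered by at most $(9p)^p$ balls of radius $t/p$ centered in it. Hence, with probability at least $1/2$, no point with $3t<\|y-w\|\le4t$ has $r_k(y)\le t$. This event depends only on the region $2t<\|y-w\|\le5t$, so it is independent of $E(w,t)$. When both events occur, a point minimizing $r_k$ in $B(w,3t)$ is a peak.

There are at least $(b/40h)^p$ centers in $B(0,b)$ at mutual distances above $40h$. They give independent trials, each producing its own peak with probability at least $\sigma/2$. By Chernoff's bound, at least $Tn^{-o(1)}$ trials succeed, except with probability $\exp(-n^{c})$ for some $c>0$. The process has exactly n points with probability of order $n^{-1/2}$, so we may condition on that event. ∎

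The second bound counts peaks created by geometry. It holds whether or not the density estimate ranks the central points correctly.

**Proposition 3.** *Let $c\sqrt L\le p=o(L)$ and $\log k/p\to\beta\in(0,\frac12\log2)$. Then $N\ge e^{cp}$ w.h.p.*

*Proof.* We need one binomial estimate. Let Z be binomial with $n-2$ trials, and let $1\le j=o(\sqrt{k/L})$. Uniformly in the success probability,
$$\mathbb P(Z\ge k-j)\le(1+o(1))\,\mathbb P(Z\ge k)+n^{-4}.\tag{4}$$
If $|\mathbb EZ-k|>C\sqrt{kL}$, this follows from Bernstein's inequality. Otherwise $\mathbb P(Z>k+2C\sqrt{kL})\le n^{-4}$, and consecutive point probabilities within $3C\sqrt{kL}$ of k have ratio $1+O(\sqrt{L/k})$. Shifting by j then proves (4).

Choose $\rho\in(0,1)$ with $e^{2\beta}<2e^{-2\rho}(1-\rho)$, and put $m=e^{\rho^2p/8}$. Choose t so that the set $A=\{x\in\boldsymbol X:r_k(x)\le t\}$ has expected size m. Let $q(x)$ be the conditional probability that a sample point at x belongs to A. It depends only on $\|x\|$, and $n\mathbb Eq(Y)=m$.

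We have $t\le e^{\beta+o(1)}\ell$. Indeed, if $t\ge e^{\beta+\delta}\ell$, then (3) gives $q\to1$ uniformly on $B(0,e\ell)$. That ball holds $e^{p-o(p)}\gg m$ points on average.

Condition on two sample points x and y with $\|x-y\|\ge\ell/10$. Among the other points, let $Z_0$ count those in $B(x,t)\cap B(y,t)$, and let $Z_1,Z_2$ count those in the two set differences. The intersection lies in a ball of squared radius $(t^2-\ell^2/400)_+$, so $\mathbb EZ_0\le ke^{-cp}$ by (3). Since $L=O(p^2)$, Bernstein's inequality gives an integer $j=o(\sqrt{k/L})$ with $\mathbb P(|Z_0-\mathbb EZ_0|>j)\le n^{-4}$.

Outside that event, $x,y\in A$ forces both $Z_1$ and $Z_2$ to be at least $k-1-\mathbb EZ_0-j$. By (4),
$$\mathbb P(Z_1\ge k-1-\mathbb EZ_0-j)\le\mathbb P(Z_1+Z_0\ge k-1-2j)+n^{-4}\le(1+o(1))q(x)+2n^{-4}.$$
The same holds for $Z_2$, so (2) yields
$$\mathbb P(x,y\in A)\le(1+o(1))\,q(x)q(y)+O(n^{-4}).\tag{5}$$

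Closer pairs are negligible. By (3) and (4), the expected number of pairs with $x\in A$ and $\|x-y\|<\ell/10$ is at most $3m\cdot10^{-p}\to0$. Hence (5) gives $\operatorname{Var}|A|=o(m^2)$, and $|A|\ge m/2$ w.h.p.

As q is radial, (5) also bounds the expected number of pairs in A with cosine at least $\rho$ by $2m^2e^{-\rho^2p/2}+o(1)\to0$. By (3), w.h.p. every sample point has norm at least $e^{-\rho}\ell$. By (1) and the choice of $\rho$, distinct points of A are then more than t apart. So the neighbors of a point of A lie outside A, and every point of A is a peak. ∎

## D The Regime $L/p\to\alpha<\infty$

For $\alpha>0$, define increasing functions $u_\alpha$ and $\rho_\alpha$ on $\mathbb R$ by
$$I(u_\alpha(\xi))=\alpha\xi^2,\qquad H(\rho_\alpha(g))=\alpha g^2.$$
For $z=(\xi,g)$, put
$$D_\alpha(\zeta;z)=\frac{u_\alpha(\zeta)+u_\alpha(\xi)-2\sqrt{u_\alpha(\zeta)u_\alpha(\xi)}\,\rho_\alpha(g)-2}{2\sqrt\alpha},\qquad D_0(\zeta;z)=\zeta+\xi-\sqrt2\,g.$$
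With $\alpha_n=L/p\to\alpha$, we have $D_{\alpha_n}\to D:=D_\alpha$ locally uniformly. For $\alpha=0$ this follows from $I(u)\sim(u-1)^2/4$ and $H(\rho)\sim\rho^2/2$.

Give points the coordinates defined by $\|y\|^2=p\,u_{\alpha_n}(\xi(y))$ and $\cos(x,y)=\rho_{\alpha_n}(g(x,y))$. Call $(r^2-2p)/(2\sqrt{pL})$ the *normalized value* of a distance r. The normalized value of $\|x-y\|$ is then $D_{\alpha_n}(\xi(x);z)$, where $z=(\xi(y),g(x,y))$.

For fixed $x\neq0$, the variables $\|Y\|^2/p$ and $\cos(x,Y)$ are independent. Up to bounded factors, their densities are $\sqrt p\,u^{-1}e^{-pI(u)}$ and $\sqrt p\,(1-\rho^2)^{-3/2}e^{-pH(\rho)}$. Both changes of variable have derivative of order $\sqrt{L/p}$ on compact sets. With the usual chi-squared and cap tail bounds, this shows that
$$z\text{ has density }n^{-\|z\|^2+o(1)}\text{ locally uniformly},\qquad\mathbb P(\|z\|>b)=n^{-b^2+o(1)}\ \text{ for fixed }b>0.\tag{6}$$

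For $0\le\kappa<1$ define R, and for $\zeta\ge-1$ define W, by
$$R(\zeta,\kappa)=\min_{\|z\|^2\le1-\kappa}D(\zeta;z),\qquad W(\zeta)=\min_{\|z\|\le1,\ \xi\le\zeta}D(\zeta;z).$$
They will describe the k-NN radius and the distance to the nearest point of smaller norm.

**Lemma 5.** *The function R is continuous and strictly increasing in each argument. Moreover,*
$$W(\zeta)=R\big(\zeta,\kappa_\alpha(1-\zeta^2)\big)\ \ (-1\le\zeta\le0),\qquad W(\zeta)=R(\zeta,0)\ \ (\zeta\ge0).$$
*The function $\kappa_\alpha$ is continuous and decreases strictly until it reaches zero. Finally, $\kappa_\alpha(0)=\psi(\alpha)/\alpha$, read as $2/3$ when $\alpha=0$.*

*Proof.* If $\alpha=0$, then $R(\zeta,\kappa)=\zeta-\sqrt{3(1-\kappa)}$. The constraint $\xi\le\zeta$ matters exactly when $\zeta<-1/\sqrt3$, and then $W(\zeta)=2\zeta-\sqrt{2(1-\zeta^2)}$. The claims follow.

Let $\alpha>0$ and $u=u_\alpha(\zeta)$. Map z to the point y of the upper half-plane with squared norm $u_\alpha(\xi)$ and cosine $\rho_\alpha(g)$ with the first axis. Then $\alpha\|z\|^2=y_1^2/2+I(y_2^2)$, which is strictly convex in y. Also D is an increasing function of the distance from y to $(\sqrt u,0)$.

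Computing R is therefore a projection onto a convex set. By Lagrange's condition the projection is
$$y(v)=\big((1-v)\sqrt u,\ \sqrt v\big),$$
at squared distance $S=uv^2+v$, where $v\in(0,1)$ solves
$$J:=I(v)+\tfrac12u(1-v)^2=\alpha(1-\kappa).$$
As J decreases in v, R increases strictly in $\kappa$. As the first coordinate of $y(v)$ is less than $\sqrt u$, R increases strictly in $\zeta$.

Let $v_0$ correspond to $\kappa=0$. The point $y(v_0)$ satisfies the constraint $\|y\|^2\le u$ exactly when $v_0\le2-1/u$. This always holds if $\zeta\ge0$. For $\zeta=-\sqrt{1-\theta}<0$, take $\rho$ as in Definition 4. We claim that the condition is equivalent to $u(1+\rho)\ge1$. If $u\le1/2$, both fail. If $u>1/2$, the point $y(2-1/u)$ has squared norm u and cosine $1/u-1$. The condition then reads $\alpha\ge I(u)+H(1/u-1)$, that is, $\rho\ge1/u-1$.

When the condition holds, $W(\zeta)=R(\zeta,0)$. When it fails, convexity puts the minimizer for W on the circle $\|y\|^2=u$, at the largest admissible cosine $\rho$. Its squared distance is $2u(1-\rho)$. Equating this with S gives Definition 4.

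The product $u(1+\rho)$ increases with $\theta$. When it equals one, $v=1-\rho$ and $J=I(u)+H(\rho)=\alpha$, so $\kappa_\alpha$ is continuous. Before that point, put $E=(1-\rho)(1-u(1+\rho))>0$. Differentiating along $I(u)+H(\rho)=\alpha$ and $S=2u(1-\rho)$ gives
$$\alpha\frac{d\kappa_\alpha}{du}=\frac{1-v}{2v}\Big(\frac{dS}{du}-v\Big)=\frac{1-v}{2v}\Big(1-\rho-v-\frac E\rho\Big).$$
Now $E=u(1-\rho)^2+(1-\rho)-(uv^2+v)$, so $0<1-\rho-v\le E$. The derivative is therefore negative for $\rho>0$.

At $\theta=0$ we have $u=v/(2-v^2)$, and substitution gives $I(u)-J=\psi(\alpha)$. ∎

**Proposition 4.** *Theorem 2(iii) holds. If moreover $\kappa>\kappa_\alpha(0)$, then $N=1$ w.h.p.*

*Proof.* By (6), w.h.p. every sample point has $|\xi|\le1+o(1)$. For fixed $\zeta_1\in(-1,0)$, the numbers of points with $\xi\le\zeta_1$ and with $\xi\in[-1,\zeta_1]$ are both $n^{1-\zeta_1^2+o(1)}$ w.h.p.

*Radii.* Fix $\delta>0$. By uniform continuity there is $c>0$ with the following property, for large n and all $|\zeta|\le2$. The set $\{z:D_{\alpha_n}(\zeta;z)\le R(\zeta,\kappa)-\delta\}$ misses $\{\|z\|^2\le1-\kappa+c\}$, while the set with $+\delta$ in place of $-\delta$ contains a disc of radius c inside $\{\|z\|^2\le1-\kappa-c\}$. By (6), Chernoff's bound and a union bound, w.h.p.
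$$\text{the normalized value of }r_k(x)\text{ is }R(\xi(x),\kappa)+o(1),\text{ uniformly over }x\in\boldsymbol X.\tag{7}$$
In particular, $\xi(y)\le\xi(x)-\delta$ implies $r_k(y)<r_k(x)$.

*Upper bound.* Let $\zeta_1\in(-1,0)$ satisfy $\kappa_\alpha(1-\zeta_1^2)<\kappa$. By Lemma 5, $W(\zeta)<R(\zeta,\kappa)$ on $[\zeta_1,2]$. Move the minimizer for W slightly into the interior of its constraint set. By compactness there is $\delta>0$ such that, for each such $\zeta$, the set
$$\{\|z\|^2\le1-\delta,\ \ \xi\le\zeta-\delta,\ \ D(\zeta;z)\le R(\zeta,\kappa)-\delta\}$$
contains a disc of radius $\delta$. Given a sample point x with $\xi(x)=\zeta$, this set is empty of sample points with probability at most $\exp(-n^{\delta/2})$. By (7), a point in it is a denser neighbor of x. So w.h.p. all peaks have $\xi<\zeta_1$, and $N\le n^{1-\zeta_1^2+o(1)}$.

*Lower bound.* Let $\zeta_1\in(-1,0)$ satisfy $\kappa_\alpha(1-\zeta_1^2)>\kappa$. Now $W(\zeta)>R(\zeta,\kappa)$ on $[-1,\zeta_1]$. By compactness there is $\delta>0$ such that, for each such $\zeta$, the set
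$$\{\xi\le\zeta+\delta,\ \ D(\zeta;z)\le R(\zeta,\kappa)+\delta\}$$
misses $\{\|z\|^2\le1+\delta\}$. Given a sample point x with $\xi(x)=\zeta$, all other points have $\|z\|^2\le1+\delta$ with probability $1-o(1)$, by (6). If so, (7) shows that every neighbor of x has $\xi>\zeta+\delta$, and hence that x is a peak. By Markov's inequality, w.h.p. all but a vanishing fraction of the points with $\xi\in[-1,\zeta_1]$ are peaks. Thus $N\ge n^{1-\zeta_1^2-o(1)}$. The two bounds and Lemma 5 prove Theorem 2(iii).

*Uniqueness.* If $\kappa>\kappa_\alpha(0)$, then $D(-1;(-1,0))=W(-1)<R(-1,\kappa)$. By the upper bound, for any small $\delta>0$, w.h.p. all peaks have $-1-\delta\le\xi\le-\sqrt{1-\delta}$. The expected number of pairs of such points with $|g|>2\sqrt\delta$ is $n^{-2\delta+o(1)}$. For small $\delta$, continuity and (7) give $\|x-y\|<r_k(x)$ for every other such pair. Lemma 1 now gives $N=1$. ∎

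## E Small Neighborhoods

One range remains, in which k may be bounded and the radii need not concentrate. Put $s=\min\{p,L\}$.

**Proposition 5.** *If $p/\sqrt L\to\infty$ and $\log k=o(s)$, then $N\ge e^{cs}$ w.h.p.*

*Proof. Step 1: a central shell.* We find $b_0<b_1$ and $\rho>0$ such that the shell $\Sigma=\{b_0\le\|x\|\le b_1\}$ and $M=n\mathbb P(Y\in\Sigma)$ satisfy
$$M\ge e^{cs},\qquad n\mathbb P(\chi^2_{p-1}\le b_0^2)+MQ_p(\rho)+MQ_{p-1}(\rho)\le e^{-cs},\tag{8}$$
$$nF\big(b_1,\ b_0\sqrt{2(1-\rho)}\big)>2k.\tag{9}$$

If $p=o(L)$, take $b_0=e^{-1/100}\ell$, $b_1=e^{1/100}\ell$ and $\rho=1/4$. Since $L/p^2\to0$, the value of $\ell$ in dimension $p-1$ is $(1+o(1))\ell$. Both displays follow from (3) and the cap bound.

If $L/p\to\alpha<\infty$, let $b_0$, $b_1$ and $\rho$ have coordinates $\xi=-\sqrt{1+\delta}$, $\xi=-\sqrt{1-\delta}$ and $g=\sqrt{2\delta}$. Then $M=n^{\delta+o(1)}$, and each term of the sum in (8) is $n^{-\delta+o(1)}$. Lowering the dimension by one does not change these exponents. As $\delta\to0$, the limiting normalized value of $b_0\sqrt{2(1-\rho)}$ tends to $W(-1)$. By Lemma 5, $W(-1)>R(-1,0)$. For small $\delta$, (6) then makes the left side of (9) a positive power of n, whereas $k=n^{o(1)}$.

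*Step 2: candidates.* Let $k'=\max\{k-1,1\}$. Choose $\pi\in(0,1)$ so that $Z\sim\mathrm{Bin}(n-2,\pi)$ has $\mathbb P(Z\ge k')=1/(kL)$. Markov's inequality and the location of the binomial median give $1/(kL)\le n\pi\le2k$.

Let $Z'\sim\mathrm{Bin}(n-1,\pi)$ and $q=\mathbb P(Z'\ge k)$. Stopping at the k-th success shows that
$$(n-1)\pi\,\mathbb P(Z\ge k-1)=\mathbb E[Z';Z'\ge k]\le(k+n\pi)q\le3kq.\tag{10}$$
In particular $q\ge1/(6k^3L^2)=e^{-o(s)}$.

For $x\in\Sigma$, let $B_x=B(x,t_x)$ be the ball of probability $\pi$. By (9), $t_x^2<2b_0^2(1-\rho)$. So by (1), two vectors of norm at least $b_0$ within distance $t_x$ of each other have cosine above $\rho$. Let A be the set of sample points $x\in\Sigma$ with $r_k(x)\le t_x$. Then $\mathbb E|A|=Mq$.

Condition on two given sample points x and $x'$ lying in $\Sigma$. The probability that one lies in the ball of the other, or that a third point lies in both balls, is at most
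$$2Q_p(\rho)+n\mathbb P(\|Y\|<b_0)+n\pi Q_p(\rho)=o(q^2).$$
Applying (2) to the two set differences gives $\mathbb P(x,x'\in A)\le(1+o(1))q^2$. By Chebyshev's inequality, $|A|\ge Mq/2$ w.h.p.

*Step 3: most candidates are peaks.* Condition on a sample point $x\in\Sigma$. We discard two events, each of probability $o(q)$ by (8).

The first is that another point of $B_x$ has norm at most $b_1$. Its probability is at most $n\mathbb P(\|Y\|<b_0)+MQ_p(\rho)$.

The second is that two other points of $B_x$ are within $t_x$ of each other. Their projections on $x^\perp$ have independent uniform directions, even given that the points lie in $B_x$. So its probability is at most $n\mathbb P(\chi^2_{p-1}\le b_0^2)+(2k)^2Q_{p-1}(\rho)$.

Suppose neither event occurs, and that $x\in A$ is not a peak. Then some $y\in B_x$ has $r_k(y)<r_k(x)\le t_x$. Since $\|y\|>\|x\|$, the ball $B(y,t_x)$ has probability at most $\pi$. No third point lies in $B_x\cap B(y,t_x)$. Hence, of the other $n-2$ points, at least $k-1$ lie in $B_x\setminus B(y,t_x)$ and at least $k'$ lie in $B(y,t_x)\setminus B_x$. For $k=1$ the latter statement uses $r_1(y)<r_1(x)\le\|x-y\|$.

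By a union bound over y, (2) and (10), this has probability at most
$$(n-1)\pi\,\mathbb P(Z\ge k-1)\,\mathbb P(Z\ge k')\le3q/L.$$
The expected number of points of A that are not peaks is thus $o(Mq)$. W.h.p., $N\ge Mq/4\ge e^{cs}$. ∎

## F Proofs of the Theorems

*Proof of Theorem 1(a).* If $p=o(L)$, use Proposition 1. If $L/p\to\alpha<\infty$, then $K/L\to\kappa_\alpha(0)$ by Lemma 5, and Proposition 4 applies. ∎

*Proof of Theorem 1(b).* Suppose first that $p=O(\sqrt L)$. If $\log k\le(1-\epsilon)4L/(p+4)$, then $T\ge\min\{n^{1/5},n^{2\epsilon}\}$, and Proposition 2 applies. Otherwise
$$(1-\epsilon)\frac{4L}{p+4}<\log k\le(1-\epsilon)\frac p2\log2.$$
This forces $p\asymp\sqrt L$ and $\lim\log k/p\in(0,\frac12\log2)$, so Proposition 3 applies.

Suppose next that $p/\sqrt L\to\infty$, so that $K=p\psi(L/p)$ for large n. If $\log k=o(s)$, use Proposition 5. If not, use Proposition 3 when $p=o(L)$. When $L/p\to\alpha<\infty$, use Proposition 4, where now $0<\kappa<\kappa_\alpha(0)$ and hence $\theta>0$.

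In every case $\log N\ge c\sqrt L$ w.h.p. along the subsequence, which implies the claim. ∎

*Proof of Theorem 2.* Part (i) follows from Propositions 1 and 2, together with $N\ge1$. In part (ii) we have $K=o(L)$, so Theorem 1(a) applies. Part (iii) is Proposition 4. ∎

*The component claim of Section 5.2.* Let p be fixed and $k=n^{\kappa+o(1)}$. By Lemma 3, w.h.p. any two sample points within $h_0$ of each other are adjacent in the mutual k-NN graph. Tile space by cubes of diameter $h_0/2$. Each cube meeting the unit ball has expected count of order k, so w.h.p. all these cubes are occupied. All sample points in the unit ball then lie in one component, and they include the peaks of Proposition 2. ∎
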